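# Degree–Weight Tradeoffs for Halfspaces over Sparse Boolean Vectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\{0,1\}^n_{\le k}$ be the set of Boolean vectors with at most $k$ ones. Long and Servedio showed that, in the worst case, halfspaces over this domain need integer weights of size $1$ for $k=1$, linear in $n$ for $k=2$, and exponential in $n$ for $k\ge3$. We ask how far the weights can be reduced if the halfspace may be represented by a polynomial of degree $d$. For every fixed $k$ we show that the worst-case weight is
$$2^{\Theta(n)}\ \text{ if } 1\le d<k/2,\qquad\qquad \Theta(n^{k-d})\ \text{ if } k/2\le d\le k .$$
Exponential lower bounds were previously known for $d=O(\sqrt k)$. The transition near $k/2$ persists for all $k=o(n)$, and for fixed $k$ it also occurs for approximate representation. It is special to halfspaces: some quadratic threshold functions need exponential weight at every degree below $k$.

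**Keywords:** halfspaces, polynomial threshold functions, threshold weight, Hamming balls

## 1. INTRODUCTION AND MOTIVATION

When each example has few active features, it is common to add products of features before training a linear classifier. An example with $k$ active features has at most $2^k$ active products, however large the feature set is. The usual purpose is to express more functions. But products can also help when the target is already a halfspace, because they may permit smaller weights and hence a larger margin.

Let $S\subseteq\{0,1\}^n$ and $f:S\to\{-1,1\}$. A *degree-$d$ representation* of $f$ is a pair $(p,\theta)$ with $f(x)=\mathrm{sign}(p(x)-\theta)$ on $S$. Here $\theta$ is real, and $p$ is a multilinear integer polynomial of degree at most $d$ with no constant term. The *weight* of the representation is the least positive integer that bounds the absolute values of the coefficients of $p$. A *halfspace* is a function with a degree-1 representation.

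We study $W(n,k,d)$, the least $W$ such that every halfspace over $\{0,1\}^n_{\le k}$ has a degree-$d$ representation of weight at most $W$. At degree $1$ this quantity is exponential in $n$ once $k\ge3$ [9]. At degree $k$, interpolation represents every Boolean function on the ball with weight at most $2^k$. At which degree do the exponential weights disappear, and what weight is needed after that?

### 1.1 Previous Work and Our Results

**Prior work on exact representation.** Long and Servedio [9] proved that $W(n,1,1)=1$, that $W(n,2,1)=\Theta(n)$, and that $W(n,k,1)=k^{\Theta(n)}$ for $k\ge3$. We will use their upper bound
$$W(n,k,1)\le (k+2)^{(n+1)/2}.\tag{1}$$

Over the whole cube, Beigel [1] showed that a decision list needs weight $2^{\Omega(n/d^2)}$ at degree $d$. Sherstov [12] constructed halfspaces that polynomials of degree $cn$ cannot approximate pointwise with error better than $1-2^{-\Omega(n)}$.

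The work closest to ours is that of Podolskii and Proskurin [11], who studied decision lists over $\{0,1\}^n_{\le k}$. They extended Beigel's bound to degrees $d\le c\sqrt k$. They also showed that every decision list has a representation of degree $O(\sqrt k)$ and weight $n^{O(\sqrt k)}$, so decision lists cannot give exponential lower bounds beyond that degree. (They measure the sum of the absolute values of the coefficients, which changes the weight by a factor $n^{O(d)}$.) To our knowledge, the corresponding question for general halfspaces has not been studied.

**Our results on exact representation.** We determine the tradeoff for every fixed $k$:
$$W(n,k,d)=\begin{cases}2^{\Theta_k(n)}&\text{if }1\le d<k/2,\\[2pt] \Theta_k(n^{k-d})&\text{if }k/2\le d\le k.\end{cases}$$
The upper bounds are (1) and Theorem 1. The lower bounds, Theorems 3 and 4, are proved for explicit halfspaces.

Theorem 5 allows $k$ to grow. It implies that for each $\gamma>0$ there is $c>0$ such that
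$$W(n,k,d)\ge2^{cn}\qquad\text{whenever } 1\le d\le(\tfrac12-\gamma)k\ \text{ and }\ k\le cn .$$
For general halfspaces this raises the degree in the bound of [11] from $c\sqrt k$ to nearly $k/2$, and it removes the factor $d^2$ from the exponent. In contrast, Theorem 1 gives $W(n,k,\lceil k/2\rceil)=2^{o(n)}$ for all $k=o(n)$.

**Prior work on approximation.** An *$\varepsilon$-approximator* is a representation that may err on an $\varepsilon$ fraction of the ball. For fixed $k\ge3$ and large $n$, Long and Servedio [9] placed the worst-case weight of degree-1 approximators between $2^{\Omega(\varepsilon^{-1/(k-1)})}$ and $2^{O(1/\varepsilon)}$.

**Our results on approximation.** For $d\ge k/2$, weight $O_k(1/\varepsilon)$ suffices (Theorem 10). For $d<k/2$, weight $2^{\Omega_k(\varepsilon^{-1/k})}$ can be necessary (Theorem 11).

**Discussion.** The three behaviours found in [9] are the case $d=1$ of a single formula. In particular, the jump between $k=2$ and $k=3$ is the first of a sequence of jumps, between $k=2d$ and $k=2d+1$. Nothing similar happens for targets of higher degree: Theorem 12 gives a quadratic threshold function that needs exponential weight even at degree $k-1$.

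Our exact lower bounds do not use integrality in an essential way. They bound $\max|P|/\min|P|$ for every real polynomial $P$ of degree at most $d$ with the right signs. So for fixed $k$, the monomials of degree at most $d$ give every halfspace an inverse-polynomial margin if and only if $d\ge k/2$.

**Preliminaries.** We set $\mathrm{sign}(0)=1$ and write $[n]=\{1,\dots,n\}$, $|x|=\sum_i x_i$, $x^T=\prod_{i\in T}x_i$ and $w(T)=\sum_{i\in T}w_i$. Throughout, $r=k-d$.

Suppose $f$ has a degree-$d$ representation $(p,\theta)$ of weight $W$ over $S\subseteq\{0,1\}^n_{\le k}$. On $S$, the values of $p$ are integers of absolute value at most $(2^k-1)W$. We may therefore take $\theta\in\mathbb Z+\frac12$ with $|\theta|\le2^kW$. Then $P=p-\theta$ satisfies
$$\tfrac12\le f(x)P(x)\le2^{k+1}W\qquad\text{for all }x\in S.\tag{2}$$

A real function $F$ on a finite product $A_1\times\dots\times A_k$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Let $E_i$ be the operator that averages uniformly over coordinate $i$. The Efron–Stein decomposition (see [10, Chapter 8]) is
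$$F=\sum_{U\subseteq[k]}F_U,\qquad F_U=\prod_{i\in U}(I-E_i)\prod_{i\notin U}E_i\,F .$$
Each $F_U$ depends only on the coordinates in $U$. If $F$ has degree at most $d$, then $F_U=0$ for $|U|>d$. Averaging does not increase the $L^\infty$ or $L^1$ norm, and $\sum_U2^{|U|}=3^k$, so
$$\sum_U\|F_U\|_\infty\le3^k\|F\|_\infty,\qquad \sum_U\mathbf E|F_U|\le3^k\,\mathbf E|F|.\tag{3}$$

In the lower bounds we divide the variables into $k$ blocks and set any unused variables to zero. An input is *transversal* if it has exactly one $1$ in each block. The transversal inputs form a product set, on which a polynomial of degree at most $d$ has degree at most $d$ in the sense just defined.

## 2. UPPER BOUNDS FOR EXACT REPRESENTATION

**THEOREM 1.** *If $k/2\le d\le k\le n$, then $W(n,k,d)\le4^k\sum_{j=0}^{k-d}\binom nj$.*

The idea is to meet in the middle, as in subset-sum algorithms [7]. Split the support of $x$ into sets $T$ and $R$ with $|T|\le d$ and $|R|\le r$. Evaluating the halfspace amounts to comparing $w(R)$ with $\theta-w(T)$, and for this purpose both numbers can be replaced by their ranks. The polynomial adds up these comparisons over all splits. We state the construction in a form that will also serve for approximation.

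Write $f(x)=\mathrm{sign}(w\cdot x-\theta)$. By lowering $\theta$ slightly, we may assume that $w\cdot x\neq\theta$ on the ball. Consider pairs $(T,R)$ of subsets of $[n]$ with $|T|\le d$ and $|R|\le r$. A finite set $Q\subset\mathbb R$ *resolves* such a pair if $Q$ meets the closed interval with endpoints $w(R)$ and $\theta-w(T)$.

**LEMMA 2.** *Let $k/2\le d\le k$. There is an integer polynomial $P$ of degree at most $d$, with coefficients bounded by $4^k|Q|$, such that $f(x)P(x)>0$ whenever the support of $x$ is the disjoint union of a pair resolved by $Q$.*

PROOF. Let $\rho(u)=\sum_{q\in Q}(\mathbf 1[u>q]-\mathbf 1[u<q])$. This function is nondecreasing and satisfies $|\rho|\le|Q|$. Moreover $\rho(u)>\rho(v)$ whenever $u>v$ and $Q$ meets $[v,u]$. Let $P$ be the multilinear form of
$$\sum_{|R|\le r}\rho(w(R))\binom{k-|x|}{r-|R|}x^R\;-\;\sum_{|T|\le d}\rho(\theta-w(T))\binom{k-|x|}{d-|T|}x^T .$$
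Its degree is at most $\max(r,d)=d$.

Let $x$ have support $X$ with $|X|\le k$. If $R\subseteq X$ and $T=X\setminus R$, then $(r-|R|)+(d-|T|)=k-|X|$. So the two binomial coefficients are equal, with the convention that a negative lower index gives zero. Hence
$$P(x)=\sum_{R\subseteq X}\binom{k-|X|}{r-|R|}\Big(\rho(w(R))-\rho\big(\theta-w(X\setminus R)\big)\Big).$$
Every term is zero or has sign $f(x)$. The term of a resolved pair is nonzero, which proves the claim about signs.

By Vandermonde's identity, $|P(x)|\le2|Q|\binom kr\le2^k|Q|$ on the ball. By Möbius inversion, each coefficient of $P$ is a signed sum of at most $2^d$ of these integer values. □

To prove Theorem 1, take $Q=\{w(R):|R|\le r\}$, which resolves every pair, and move the constant term of $P$ into the threshold.

## 3. LOWER BOUNDS FOR EXACT REPRESENTATION

We prove three lower bounds. Each holds even if the representation need only be correct on inputs with exactly $k$ ones.

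**THEOREM 3.** *Fix $1\le d<k$. There is an explicit halfspace over $\{0,1\}^n_{\le k}$ whose degree-$d$ representations all have weight $\Omega_k(n^{k-d})$.*

**THEOREM 4.** *Fix $1\le d<k/2$. There is an explicit halfspace over $\{0,1\}^n_{\le k}$ whose degree-$d$ representations all have weight $2^{\Omega_k(n)}$.*

**THEOREM 5.** *There is an absolute constant $C$ with the following property. If $1\le d<k/2$, $k\le n$ and $t=k/(k-2d)$, then*
$$\log_2W(n,k,d)\ge\frac{n}{(2t)^{Ct}}-4k .$$

We first explain informally where $k/2$ comes from. Take $k$ blocks of about $m$ weights each, chosen so that the weighted sum takes about $m^{k-d}$ values on transversal inputs. A typical level set of the sum then has about $m^d$ points.

We will arrange that any $d$ blocks distinguish two adjacent level sets with advantage only about $m^{-(k-d)}$. A degree-$d$ polynomial $P$ that changes sign between these sets must then have average magnitude at most about $m^{-(k-d)}\max|P|$ on them. This gives Theorem 3.

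Since a level set has only about $m^d$ points, we also get a bound at a *single* point, namely $|P(x)|\lesssim m^{2d-k}\max|P|$. This is nontrivial exactly when $2d<k$. A bound at a single point can be iterated, by placing there the largest value found so far.

**Setup.** The two level sets are encoded by a signed measure. Such objects are the usual dual witnesses for polynomials of low degree and low weight; see [3, 4, 8].

**DEFINITION 6.** *A* certificate *consists of finite sets $A_1,\dots,A_k\subset\mathbb Z$, each containing $0$, and a function $\psi:A_1\times\dots\times A_k\to\mathbb R$ such that*
$$\psi(a)\,\mathrm{sign}(a_1+\dots+a_k)\ge0\quad\text{for all }a.$$
*Its* size *is $\sum_i|A_i|$. It has* leakage *$\delta>0$ if $|\sum_a\psi(a)h(a)|\le\delta\|h\|_\infty$ for every $h$ that depends on at most $d$ coordinates.*

Suppose $F$ has degree at most $d$ and $F(a)\,\mathrm{sign}(\sum_ia_i)\ge0$ for all $a$. Then $\psi F\ge0$ pointwise, so (3) gives
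$$\sum_a|\psi(a)|\,|F(a)|=\sum_{|U|\le d}\sum_a\psi(a)F_U(a)\le3^k\delta\,\|F\|_\infty.\tag{4}$$

We use two families of certificates, constructed in Appendices A and B. The first is explicit and has the exact dependence on $m$ that we need. The second has a better dependence on $k$.

**LEMMA 7.** *Fix $1\le d<k$. For every integer $m\ge1$ there is an explicit certificate of size $O_k(m)$ and leakage $O_k(m^{2d-k})$, with $\psi(0)=1$ and $\sum_a|\psi(a)|=\Omega_k(m^d)$.*

**LEMMA 8.** *Let $1\le d<k/2$ and $t=k/(k-2d)$. There is a certificate of size at most $k\,(2t)^{O(t)}$ and leakage $\delta$ with $\psi(0)\ge6^k\delta$.*

**Proof of Theorem 3.** Take the certificate of Lemma 7 with $m=\Theta_k(n)$ and size at most $n$. Give block $i$ one variable of weight $a$ for each $a\in A_i$, and use threshold $0$. On transversal inputs this halfspace is $\mathrm{sign}(\sum_ia_i)$. For a representation of weight $W$, (2) and (4) give
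$$\tfrac12\sum_a|\psi(a)|\le3^k\delta\cdot2^{k+1}W .$$
Therefore $W=\Omega_k(m^d/m^{2d-k})=\Omega_k(n^{k-d})$. □

**The construction.** For the exponential bounds we stack copies of a certificate at increasing scales. Forcing growth one level at a time goes back to Beigel [1]. Staying inside the ball by exchanging old ones for new ones is due to Podolskii and Proskurin [11].

Fix a certificate of size $N$ and leakage $\delta$, and an integer $\ell\ge0$. Put
$$H=\max_i\max_{a\in A_i}|(k+1)a+1|,\qquad B=2kH.$$
Block $i$ contains the following variables:

- one variable of *level* $0$, with weight $0$;
- for each $j\in[\ell]$, $\sigma\in\{-1,1\}$ and $a\in A_i\setminus\{0\}$, a variable $x_{i,j,\sigma,a}$ of *level* $j$, with weight $\sigma B^j((k+1)a+1)$.

Let $G(x)=\mathrm{sign}(w\cdot x)$ be the resulting halfspace. It has at most $k+2\ell N$ variables.

**The analysis.**

**LEMMA 9.** *Every degree-$d$ representation of $G$ over the transversal inputs has weight at least $2^{-k-2}\Lambda^\ell$, where $\Lambda=\psi(0)/(3^k\delta)$.*

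PROOF. Let $P$ be as in (2). Let $M_j$ be the maximum of $|P|$ over the transversal inputs whose ones all have level at most $j$. Since $M_0\ge\frac12$ and $M_\ell\le2^{k+1}W$, it suffices to prove $M_j\ge\Lambda M_{j-1}$ for $j\in[\ell]$.

Let $x$ attain $M_{j-1}$, and put $\sigma=G(x)$. For $a\in A_1\times\dots\times A_k$, define a transversal input $x[a]$ as follows. If $a_i=0$, block $i$ is as in $x$. Otherwise the $1$ in block $i$ is moved to $x_{i,j,\sigma,a_i}$. We claim that
$$\sigma\,G(x[a])=\mathrm{sign}(a_1+\dots+a_k)\qquad\text{for all }a.\tag{5}$$

For $a=0$ this holds by the choice of $\sigma$. Otherwise let $s\in[k]$ be the number of nonzero $a_i$. The variables of level $j$ contribute
$$\sigma B^j\Big((k+1)\sum_ia_i+s\Big)$$
to $w\cdot x[a]$. The bracket is at least $1$ if $\sum_ia_i\ge0$, and at most $-1$ if $\sum_ia_i\le-1$. The lower levels contribute at most $kHB^{j-1}=B^j/2$ in absolute value. This proves (5).

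The function $F(a)=\sigma P(x[a])$ has degree at most $d$, because block $i$ of $x[a]$ depends only on $a_i$. By (5) we may apply (4) to $F$. Keeping only the term $a=0$ gives $\psi(0)M_{j-1}\le3^k\delta M_j$. □

**Proof of Theorem 4.** Since $2d-k<0$, Lemma 7 with a sufficiently large constant $m=m(k)$ gives $\Lambda\ge2$ and $N=O_k(1)$. Apply Lemma 9 with $\ell=\lfloor(n-k)/(2N)\rfloor$. □

**Proof of Theorem 5.** Lemma 8 gives $\Lambda\ge2^k$ and $k\le N\le k(2t)^{O(t)}$. With the same choice of $\ell$, Lemma 9 gives
$$\log_2W\ge k\ell-k-2\ge\frac{k(n-k)}{2N}-2k-2\ge\frac{kn}{2N}-4k.\qquad\square$$

## 4. BOUNDS FOR APPROXIMATING HALFSPACES

The same degree separates polynomial from exponential dependence on the accuracy.

**THEOREM 10.** *If $k/2\le d\le k\le n$ and $0<\varepsilon<1$, then every halfspace over $\{0,1\}^n_{\le k}$ has a degree-$d$ $\varepsilon$-approximator of weight at most $4^k\lceil(2k)^k/\varepsilon\rceil$.*

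PROOF. Put $g=\lceil(2k)^k/\varepsilon\rceil$. Sort the numbers $w(R)$ with $|R|\le r$, keeping repetitions. The list has length $L\le(2n)^r$. Let $Q$ consist of the entries whose positions are multiples of $\lceil L/g\rceil$. Then $|Q|\le g$, and each component of $\mathbb R\setminus Q$ contains at most $L/g$ entries.

If $(T,R)$ is unresolved, then $w(R)$ and $\theta-w(T)$ lie in the same component. So there are at most $(2n)^dL/g\le(2n)^k/g$ unresolved pairs. The polynomial of Lemma 2 can err only on inputs whose support is the union of such a pair. The ball has at least $(n/k)^k$ points, so the error rate is at most $(2k)^k/g\le\varepsilon$. □

**THEOREM 11.** *Fix $1\le d<k/2$, and let $n^{-k}\le\varepsilon\le\varepsilon_0(k)$ for a sufficiently small $\varepsilon_0(k)>0$. There is a halfspace over $\{0,1\}^n_{\le k}$ whose degree-$d$ $\varepsilon$-approximators all have weight $2^{\Omega_k(\varepsilon^{-1/k})}$.*

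PROOF. Let $N=\lfloor\varepsilon^{-1/k}/5\rfloor\le n$, and let $G$ be the halfspace of Theorem 4 on $N$ variables. Replace each variable by $\lfloor n/N\rfloor\ge n/(2N)$ copies with the same weight, and give any remaining variables weight $0$.

An $\varepsilon$-approximator of this halfspace errs on at most $\varepsilon(2n)^k$ inputs. Choose one copy of each variable independently and uniformly. A given input with exactly $k$ ones is supported on the chosen copies with probability at most $(2N/n)^k$. So the expected number of such inputs that are errors is at most $\varepsilon(4N)^k<1$.

For some choice of copies, the approximator therefore restricts to an exact representation of $G$ on the inputs with $k$ ones. Its weight is $2^{\Omega_k(N)}$. □

## 5. A LOWER BOUND FOR QUADRATIC THRESHOLD FUNCTIONS

Theorem 1 uses the fact that a linear form splits into two independent halves. The next result shows that no such saving is available for quadratic forms.

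**THEOREM 12.** *Fix $k\ge3$. There is a function over $\{0,1\}^n_{\le k}$ that has a degree-2 representation, but whose degree-$(k-1)$ representations all have weight $2^{\Omega_k(n)}$.*

At degree $k-1$, a certificate controls only an average of $|P|$ and not its value at a point. However, a quadratic form lets each new level assign fresh weights to the old variables. We use this freedom to apply every translate of one certificate, and then pass an average from level to level. The proof is in Appendix C.

## 6. CONCLUSION

Halfspaces over a Hamming ball of fixed radius $k$ need exponential weight below degree $k/2$. From that degree on they need weight $\Theta(n^{k-d})$, so each further degree saves a factor of $n$.

Two quantitative gaps remain. When $k=2d+1$ grows, Theorem 5 gives only $\log_2W\ge n/k^{O(k)}-4k$, and we do not know whether $\log_2W=\Omega(n)$ holds with an absolute constant for large $n$. We also have not determined the optimal powers of $\varepsilon$ in Theorems 10 and 11.

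## APPENDIX

## A. PROOF OF LEMMA 7

In this appendix, implied constants depend only on $k$, and $\|\cdot\|$ is the maximum norm.

**A lattice.** Let $V$ be the $r\times k$ matrix with entries $V_{ji}=i^j$, for $0\le j<r$ and $i\in[k]$. Put
$$\alpha_i=\sum_{j=0}^{r-1}(im)^j,\qquad\text{so that}\qquad\alpha\cdot y=\sum_{j=0}^{r-1}m^j(Vy)_j .$$
Let $L=\{y\in\mathbb Z^k:\alpha\cdot y=0\}$. For each $R\subseteq[k]$ of size $r$, the columns in $R$ form an invertible Vandermonde matrix $V_R$.

For every constant $C\ge1$,
$$\#\{y\in L:\|y\|\le Cm\}=\Theta(m^d).\tag{6}$$
For the lower bound, note that $\alpha\cdot y$ takes $O(m^r)$ values on $[m]^k$. Some value is therefore taken $\Omega(m^d)$ times. Subtracting one of these points from all of them gives points of $L$ of norm at most $m$.

For the upper bound, put $c=Vy$. Its entries are integers of size $O(m)$ with $\sum_jm^jc_j=0$. Once $c_0,\dots,c_{j-1}$ are known, this equation determines $c_j$ modulo $m$. So there are $O(1)$ possibilities for $c$. Finally, $c$ and the last $d$ coordinates of $y$ determine $y$.

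**Short vectors on every $r$ coordinates.** Let $D=\prod_{|R|=r}|\det V_R|$. For $|R|=r$ and $0\le j<r$, let $u_{R,j}$ be the vector supported on $R$ with $Vu_{R,j}=De_j$, where $e_0,\dots,e_{r-1}$ are the unit vectors. By Cramer's rule it is an integer vector of norm $O(1)$, and $\alpha\cdot u_{R,j}=Dm^j$. Hence the vectors
$$b_{R,j}=m\,u_{R,j}-u_{R,j+1}\qquad(0\le j\le r-2)$$
lie in $L$, are supported on $R$, and have norm $O(m)$. Telescoping gives
$$u_{R,0}-m^{1-r}u_{R,r-1}=\sum_{j=0}^{r-2}m^{-j-1}b_{R,j}.\tag{7}$$
Let $\mathcal B$ be the list of all the $b_{R,j}$, which is empty if $r=1$. Choose an integer $K=O(1)$ with $\sum_{b\in\mathcal B}\|b\|\le Km$.

**The certificate.** We average a cutoff function along the vectors of $\mathcal B$. This is the device behind the partition-of-unity property of box splines [5]. For $y\in\mathbb R^k$ let
$$\phi_0(y)=\min\{1,\max\{0,\,K+2-\|y\|/m\}\},\qquad \phi(y)=\mathbf E\,\phi_0\Big(y+\sum_{b\in\mathcal B}\tau_b\,b\Big),$$
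where the $\tau_b$ are independent and uniform on $[0,1]$. The function $\phi$ is nonnegative and $(1/m)$-Lipschitz. It equals $1$ for $\|y\|\le m$ and vanishes for $\|y\|\ge(2K+2)m$.

Let $A_i=\{\alpha_iz:z\in\mathbb Z,\ |z|\le(2K+2)m\}$, and define
$$\psi(\alpha_1y_1,\dots,\alpha_ky_k)=\phi(y)\big(\mathbf 1[\alpha\cdot y=0]-\mathbf 1[\alpha\cdot y=-D]\big).$$
This is a certificate of size $O(m)$ with $\psi(0)=1$. By (6), $\sum_a|\psi(a)|=\Omega(m^d)$.

**The leakage.** Let $h$ depend on at most $d$ coordinates, with $\|h\|_\infty\le1$. Choose a set $R$ of $r$ coordinates on which it does not depend. Regard $h$ as a function of $y$, and extend it to $\mathbb Z^k$ so that it is still bounded by $1$ and independent of the coordinates in $R$. For $z\in\mathbb R^k$ put
$$\Gamma(z)=\sum_{y\in L}h(y)\,\phi(y+z).$$
The integer solutions of $\alpha\cdot y=-D$ form the coset $L-u_{R,0}$, and $h$ is invariant under translation by $u_{R,0}$. Therefore
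$$\sum_a\psi(a)h(a)=\Gamma(0)-\Gamma(-u_{R,0}).$$

Fix $b=b_{R,j}$. Define $\Gamma_b$ in the same way as $\Gamma$, but omit this entry of $\mathcal B$ from the average that defines $\phi$. Both $L$ and $h$ are invariant under translation by $b$, so $\Gamma_b(z+b)=\Gamma_b(z)$. Thus
$$\Gamma(z)=\int_0^1\Gamma_b(z+\tau b)\,d\tau$$
is an integral over a full period. It follows that $\Gamma$ is invariant under translation by every *real* multiple of $b$.

By (7), we get $\Gamma(-u_{R,0})=\Gamma(z^*)$, where $z^*=-m^{1-r}u_{R,r-1}$. Each difference $\phi(y)-\phi(y+z^*)$ has absolute value at most $\|z^*\|/m=O(m^{-r})$. By (6), it is nonzero for only $O(m^d)$ points of $L$. Hence
$$\Big|\sum_a\psi(a)h(a)\Big|=|\Gamma(0)-\Gamma(z^*)|=O(m^{d-r})=O(m^{2d-k}).\qquad\square$$

## B. PROOF OF LEMMA 8

We choose the weights at random so that the sum over any $r$ blocks has a smooth distribution. Using weights with small Fourier coefficients to make level sets indistinguishable follows the approach of Sherstov [12] on the cube.

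Note that $r\ge2$, $r<k<2r$ and $t>1$. Set
$$m=\lceil(2t)^{40t}\rceil,\qquad M=2^{-9r}m^{r-1},\qquad s=\lceil2\log_2m\rceil .$$
Then $s\le2^8t^2$. Also $M\ge1$, because $m\ge2^{18}$ and $r-1\ge r/2$.

Write $e(u)=e^{2\pi iu}$, and let $\Phi(u)=\big|\frac1m\sum_{j=0}^{m-1}e(ju)\big|^2$. This function has period $1$, takes values in $[0,1]$, and has integral $1/m$ over a period. It satisfies $\Phi(u)\le(2mu)^{-2}$ for $0<|u|\le\frac12$.

**Rounded progressions.** For $\beta\in[M,2M]$ let
$$X_\beta=\lfloor\beta(J-J')+\tau\rfloor,$$
where $J,J'$ are uniform on $\{0,\dots,m-1\}$, $\tau$ is uniform on $[0,1)$, and all three are independent. Then $|X_\beta|\le2Mm$.

For real $u$ and integer $z$ we have $\Pr[\lfloor u+\tau\rfloor=z]=\max\{0,1-|z-u|\}$. Poisson summation therefore gives
$$\mathbf E\,e(\xi\lfloor u+\tau\rfloor)=\sum_{l\in\mathbb Z}\kappa(\xi+l)\,e((\xi+l)u),\qquad\kappa(v)=\Big(\frac{\sin\pi v}{\pi v}\Big)^2.$$
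Taking $u=0$ shows that $\sum_l\kappa(\xi+l)=1$. Hence the characteristic function of $X_\beta$ is
$$\chi_\beta(\xi)=\mathbf E\,e(\xi X_\beta)=\sum_{l\in\mathbb Z}\kappa(\xi+l)\,\Phi(\beta(\xi+l))\in[0,1].\tag{8}$$

**CLAIM 13.** *There are $\beta_1,\dots,\beta_k\in[M,2M]$ such that, for every $R\subseteq[k]$ of size $r$, the function $\chi_R=\prod_{i\in R}\chi_{\beta_i}$ satisfies*
$$\chi_R(\xi)\le2^{-r}\qquad\text{for }\tfrac1{Mm}\le|\xi|\le\tfrac12 .$$

PROOF. The functions are even, so we consider $\xi>0$.

First let $\frac1{Mm}\le\xi\le\frac1{4M}$. For every $\beta\in[M,2M]$ we have $\frac1m\le\beta\xi\le\frac12$, so $\Phi(\beta\xi)\le\frac14$. The terms of (8) with $l\ne0$ add up to at most $1-\kappa(\xi)\le1-\kappa(\frac14)<\frac14$. Thus $\chi_\beta(\xi)\le\frac12$, as required.

For $\frac1{4M}\le\xi\le\frac12$, choose the $\beta_i$ independently and uniformly. For each $l$, the number $\beta_i(\xi+l)$ is uniform on an interval of length $\lambda=M|\xi+l|\ge\frac14$. So
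$$\mathbf E\,\Phi(\beta_i(\xi+l))\le\frac{\lceil\lambda\rceil}{\lambda m}\le\frac4m .$$
By (8), independence and Markov's inequality,
$$\Pr[\chi_R(\xi)>2^{-r-1}]\le2(8/m)^r.$$

The function $\chi_R$ is the characteristic function of a variable bounded by $2rMm$, so it is $13rMm$-Lipschitz. It therefore suffices to have $\chi_R\le2^{-r-1}$ on a net of at most $13rMm\,2^r$ points of $[\frac1{4M},\frac12]$. There are at most $2^k\le4^r$ sets $R$. The total failure probability is at most
$$4^r\cdot13rMm\,2^r\cdot2(8/m)^r=26r\cdot8^{-r}<1.\qquad\square$$

**The certificate.** Let $\nu_i$ be the law of a sum of $s$ independent copies of $X_{\beta_i}$, and let $A_i$ be its support. Each element of $A_i$ is at distance less than $s$ from $\beta_ij$ for some integer $j$ with $|j|\le s(m-1)$. Hence $|A_i|\le4s^2m$.

The characteristic function of $\nu_i$ is nonnegative, so by Fourier inversion $0$ is a most likely value. Thus $\nu_i(0)\ge1/(4s^2m)$. Define
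$$\psi(a)=\Big(\prod_i\nu_i(a_i)\Big)\Big(\mathbf 1\big[\textstyle\sum_ia_i=0\big]-\mathbf 1\big[\sum_ia_i=-1\big]\Big).$$
This is a certificate of size at most $4ks^2m=k(2t)^{O(t)}$, and $\psi(0)\ge(4s^2m)^{-k}$.

**The leakage.** Let $h$ be bounded by $1$ and independent of the coordinates in a set $R$ of size $r$. Draw the $a_i$ independently from the $\nu_i$, and put $Y=\sum_{i\in R}a_i$. Conditioning on the other coordinates and then using Fourier inversion,
$$\Big|\sum_a\psi(a)h(a)\Big|\le\max_{z\in\mathbb Z}\big|\Pr[Y=z]-\Pr[Y=z-1]\big|\le\int_{-1/2}^{1/2}2\pi|\xi|\,\chi_R(\xi)^s\,d\xi .$$
By Claim 13, the integral is at most
$$\frac{2\pi}{(Mm)^2}+\frac\pi2\,2^{-rs}\le8\cdot2^{18r}m^{-2r}\le2^{18k}m^{-2r}=:\delta .$$
Since $2r-k=k/t$, we conclude that
$$\frac{\psi(0)}\delta\ge\Big(\frac{m^{1/t}}{2^{20}s^2}\Big)^k\ge\Big(\frac{(2t)^{40}}{2^{36}t^4}\Big)^k\ge6^k.\qquad\square$$

## C. PROOF OF THEOREM 12

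Let $m=2^{k+1}3^k(5k)^{k-1}$ and $q=4m+1$. For $z\in\mathbb Z_q$, write $\langle z\rangle$ for its representative in $\{-2m,\dots,2m\}$. For $a,c\in\mathbb Z_q^k$ put
$$h_c(a)=\tfrac12+\sum_i\langle a_i-c_i\rangle,\qquad\text{so that}\quad\tfrac12\le|h_c(a)|\le kq .$$

**CLAIM 14.** *There is a distribution $\mu$ on $\mathbb Z_q^k$ such that every $F$ of degree at most $k-1$ with $Fh_0\ge0$ satisfies $\mathbf E_\mu|F|\le2^{-k-1}\,\mathbf E|F|$. The second expectation is uniform.*

PROOF. On $\mathbb Z^k$ define $\phi(a)=\min\{1,\max\{0,2-\|a\|_\infty/m\}\}$ and
$$\psi(a)=\phi(a)\Big(\mathbf 1\big[\textstyle\sum_ia_i=0\big]-\mathbf 1\big[\sum_ia_i=-1\big]\Big).$$
The function $\psi$ is supported on $\{-2m,\dots,2m\}^k$, which we identify with $\mathbb Z_q^k$. Choosing $a_1,\dots,a_{k-1}$ in $[0,m/k]$ shows that $\sum_a|\psi(a)|\ge(m/k)^{k-1}$.

The sum of $\psi$ over any one coordinate is a difference of two values of $\phi$ at adjacent points. It is therefore at most $1/m$ in absolute value. By (3),
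$$\sum_a|\psi(a)||F(a)|=\sum_{|U|<k}\sum_a\psi(a)F_U(a)\le\frac{q^{k-1}}m\sum_U\mathbf E|F_U|\le\frac{3^k(5m)^{k-1}}m\,\mathbf E|F|.$$
Take $\mu$ proportional to $|\psi|$. The claim follows from the choice of $m$. □

**The construction.** Let $c_0,c_1,\dots$ run through $\mathbb Z_q^k$ periodically, with period $q^k$. Each block has one variable for every pair consisting of a level in $\{0,\dots,\ell q^k\}$ and an element of $\mathbb Z_q$. This uses $kq(\ell q^k+1)$ variables, so we may take $\ell=\Omega_k(n)$.

A transversal input is a pair $(\mathbf j,a)$, where $\mathbf j=(j_1,\dots,j_k)$ lists the levels and $a\in\mathbb Z_q^k$. With $B=4k^2q$, define
$$f(\mathbf j,a)=\mathrm{sign}\Big(\sum_{i=1}^kB^{j_i}h_{c_{j_i}}(a)\Big).$$
After expanding each $h_{c_{j_i}}$, every term depends on at most two blocks. So the argument is the restriction of a quadratic polynomial with half-integer coefficients. We use that polynomial to define $f$ on the whole ball, and doubling it gives a degree-2 representation.

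Let $j^*=\max_ij_i$. The terms with $j_i=j^*$ are equal, and each has absolute value at least $B^{j^*}/2$. The other terms total at most $k^2qB^{j^*-1}=B^{j^*}/4$ in absolute value. Hence
$$f(\mathbf j,a)=\mathrm{sign}\big(h_{c_{j^*}}(a)\big).\tag{9}$$

**The analysis.** Take a degree-$(k-1)$ representation of weight $W$, and let $P$ be as in (2). Let $M_j$ be the maximum of $\mathbf E_a|P(\mathbf j,a)|$ over all $\mathbf j$ with entries at most $j$. We show that $M_j\le\frac12M_{j+q^k}$ for $j\le(\ell-1)q^k$.

Fix such a vector $\mathbf j$ and any $c\in\mathbb Z_q^k$. Choose $j'$ with $j<j'\le j+q^k$ and $c_{j'}=c$. For $Z\subseteq[k]$, obtain $\mathbf j^Z$ from $\mathbf j$ by changing the entries in $Z$ to $j'$. Every monomial of $P$ misses some block, so
$$\sum_{Z\subseteq[k]}(-1)^{|Z|}P(\mathbf j^Z,a+c)=0\qquad\text{for all }a.$$

For $Z\neq\emptyset$, equation (9) shows that $a\mapsto P(\mathbf j^Z,a+c)$ has the sign of $h_0$. This function also has degree at most $k-1$, so Claim 14 applies to it. Isolating the term $Z=\emptyset$, we obtain
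$$\mathbf E_{a\sim\mu}|P(\mathbf j,a+c)|\le(2^k-1)\,2^{-k-1}M_{j+q^k}\le\tfrac12M_{j+q^k}.$$
Averaging over $c$ makes $a+c$ uniform, which proves $M_j\le\frac12M_{j+q^k}$.

It follows that $2^{k+1}W\ge M_{\ell q^k}\ge2^\ell M_0\ge2^{\ell-1}$, so $W=2^{\Omega_k(n)}$. □

## D. REFERENCES

For background on polynomial representations and threshold weight, see [2, 6].

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[2] R. Beigel. The polynomial method in circuit complexity. In *Structure in Complexity Theory*, pages 82–95, 1993.

[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, pages 593–618, 2016.

[4] A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, pages 53:1–53:11, 2017.

[5] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines*. Springer, 1993.

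[6] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[7] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292, 1974.

[8] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 14(1):3:1–3:26, 2022.

[9] P. M. Long and R. A. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, pages 21–36, 2013. Journal version: On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics*, 28(3):1035–1061, 2014.

[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[11] V. Podolskii and N. V. Proskurin. Polynomial threshold functions for decision lists. arXiv:2207.09371, 2022.

[12] A. A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.
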